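# Fractal Switching Sets and the Sharp Bang-Bang Exponent for a Class of Elliptic Control Problems with Non-Attainable Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the Poisson equation on the unit square with constant symmetric box constraints and zero control cost is considered. The target is bounded, exceeds in modulus the a priori bound for the states by a fixed amount, and changes sign only across finitely many rectifiable arcs. The optimal control is then bang-bang, but we show that its switching set can be fractal. The worst case is described by the number $\kappa=\max_{0\le t\le2}(t/2-\mathcal B(t))\in[1/25,1/3]$, where $\mathcal B$ is the universal integral means spectrum of bounded conformal maps. The switching set has dimension at most $2-2\kappa$. In $L^1$, the regularization error is $O(\nu^\kappa)$ and the error of best piecewise constant approximation is $O(h^{2\kappa})$. Examples show that none of these exponents can be improved in this class of targets.

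**Keywords:** constrained optimal control problems, bang-bang control, lower bounds, harmonic measure

**AMS Subject Classification:** 49K20, 49K30, 30C85, 31A05, 65N15

## 1. Introduction

Convergence rates for bang-bang control problems are usually derived from a condition of the form $|\{|p|\le\varepsilon\}|\le C\varepsilon^\kappa$ on the adjoint state $p$; see [8, 9, 18]. This is an assumption on the unknown solution. It is therefore of interest to know which exponent the data can guarantee.

A natural condition on the data appears in the work of Borzì and Kunisch [4] on multigrid methods for constrained control problems. They use a barrier to identify targets that no admissible state attains, and prove that for such targets and zero control cost the inactive set has no interior points. They ask for conditions under which it has measure zero. A standard property of Sobolev functions shows that non-attainability is already enough. The question that remains is how small this set must be, and what follows for the approximation of the control.

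In this paper we answer this question on the unit square for bounded targets that exceed the bound of [4] by a fixed amount and change sign only across finitely many rectifiable arcs. The best exponent valid for all these targets is $\kappa=1-F(2)/2$, where $F$ is the universal dimension spectrum of harmonic measure of simply connected domains. The estimate holds with this exponent itself and fails with any larger one. The same number gives the worst dimension of the switching set, the worst Sobolev regularity of the control, and the worst orders of regularization and of piecewise constant approximation. We do not compute $F(2)$, but we obtain $1/25\le\kappa\le1/3$. In particular, there are such targets whose optimal control is not of bounded variation.

The closest earlier results concern functions with positive Laplacian. Dinew and Dinew [10] used Green functions to realize certain Julia sets of dimension larger than one as minimum sets of strictly subharmonic functions, and gave upper bounds for the dimension when the Laplacian is bounded. Carbery, Christ, and Wright [6] showed that $\Delta q\ge1$ alone implies no uniform sublevel set estimate. Steinerberger [17] proved an estimate for $1\le\Delta q\le C$ that suggests the exponent $1/2$ for typical functions. Our contributions are the identification of the critical exponent, the estimate at that exponent, and the matching lower bounds for the control problem. We borrow the idea of iterating a nearly extremal configuration from the fractal approximation of Carleson and Jones [7] and Makarov [15].

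The next section contains the model problem and the two main theorems. In Section 3 we construct self-similar functions with positive Laplacian and show that they represent the worst case. Their critical dimension is identified in Section 4. Section 5 gives the upper bounds and Section 6 the examples. We close with some conclusions.

## 2. Constrained optimal control problems with non-attainable targets

Let $\Omega=(0,1)^2$, $u_m>0$, $\nu\ge0$, and $z\in L^2(\Omega)$. The model problem is

$$
\min_{|u|\le u_m}\ \frac12\|y-z\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Omega)},\qquad -\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega. \tag{1}
$$

Its unique solution $u_\nu$ is characterized [4] by the existence of $y_\nu,p_\nu\in H^2(\Omega)\cap H^1_0(\Omega)$ with

$$
-\Delta y_\nu=u_\nu,\qquad -\Delta p_\nu=z-y_\nu,\qquad(\nu u_\nu-p_\nu,v-u_\nu)\ge0\quad\text{for all }|v|\le u_m. \tag{2}
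$$

For $\nu>0$, $u_\nu$ is the pointwise projection of $p_\nu/\nu$ onto $[-u_m,u_m]$. For $\nu=0$ we omit the index. Then $u=u_m\operatorname{sign}p$ outside the switching set $\Sigma=\{x\in\Omega:p(x)=0\}$, which therefore contains the inactive set.

We write $|A|$ for area, $\dim A$ for Hausdorff dimension, $B_r(x)$ for open discs, and $B_r=B_r(0)$. The following argument is standard.

**Lemma 1.** *If $z\ne y$ a.e. in $\Omega$, then $|\Sigma|=0$.*

**Proof:** Applying [12, Lemma 7.7] to $p$ and to its first derivatives gives $y-z=\Delta p=0$ a.e. on $\Sigma$. □

By the maximum principle, every admissible state satisfies $|y|\le u_m/8$; see [4]. Thus $|z|>u_m/8$ implies that $u$ is bang-bang.

A lower bound for $|z|$ does not by itself give a rate. Indeed, by (2), any $p\in H^2(\Omega)\cap H^1_0(\Omega)$ is the optimal adjoint state for $\nu=0$ and the target

$$
z=y-\Delta p,\qquad\text{where $y$ is the state of }u=u_m\operatorname{sign}p. \tag{3}
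$$

Let $\psi\in C^{1,1}(\mathbf R^2)$ be the radial function supported in $\bar B_1$ with $\Delta\psi=\operatorname{sign}(|x|^2-1/2)$ in $B_1$. Fill $\Omega$ up to a null set with disjoint discs $B_{r_j}(x_j)$ and put $p=K\sum_jr_j^2\psi((x-x_j)/r_j)$. Then $|z|\ge K-u_m/8$, while a suitable choice of radii makes $|\{|p|\le\varepsilon\}|$ decay as slowly as we wish. We therefore restrict the sign changes of the target.

**Assumption (N).** The target $z$ belongs to $L^\infty(\Omega)$. There are $\delta>0$ and a finite union $\Gamma\supset\partial\Omega$ of compact rectifiable arcs such that, on each component of $\Omega\setminus\Gamma$, either $z\ge u_m/8+\delta$ a.e. or $z\le-u_m/8-\delta$ a.e.

An example is the checkerboard target of [4, Figure 1], where $u_m=8$ and $z=\pm1.1$. Its measurable perturbations of supremum norm less than $0.1$ also satisfy (N).

To define the critical exponent, identify $\mathbf R^2$ with $\mathbf C$. For a domain $G$ of the Riemann sphere with harmonic measure $\omega$, set

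$$
f_G(\alpha)=\dim\Big\{x\in\partial G:\ \liminf_{r\to0}\frac{\log\omega(B_r(x))}{\log r}\le\alpha\Big\}.
$$

Let $F(\alpha)$ be the supremum of $f_G(\alpha)$ over simply connected $G$. Further, let

$$
\mathcal B(t)=\sup_\phi\ \limsup_{r\to1}\frac{\log\int_0^{2\pi}|\phi'(re^{i\vartheta})|^t\,d\vartheta}{|\log(1-r)|},
$$

where $\phi$ runs over the bounded conformal maps of $B_1$. We use four published results.

* **(F1)** $F(2)=\min_{0\le t\le2}\,(2\mathcal B(t)+2-t)$; see [15] and [1, Section 1.1].
* **(F2)** If $G$ is the basin of infinity of a polynomial of degree at least two, then $f_G(\alpha)\le F(\alpha)$ for $\alpha\ge1$; see [3].
* **(F3)** $\mathcal B(1)\le0.46$; see [14].
* **(F4)** There is a bounded conformal map $\phi$ of $B_1$ such that the radial limits $\phi(\zeta)$ at those $\zeta\in\partial B_1$ where $|\phi'((1-\varepsilon)\zeta)|=\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$ form a set of dimension $4/3$. This is [13, Theorem 1.1] for $\mathrm{SLE}_4$ and $s=1/2$.

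Define

$$
\kappa=1-\frac{F(2)}2=\max_{0\le t\le2}\Big(\frac t2-\mathcal B(t)\Big). \tag{4}
$$

By (F3), $\kappa\ge1/25$, and Lemma 4 below gives $\kappa\le1/3$. Let $V_h$ be the space of functions that are constant on each grid cell $x+[-h/2,h/2)^2$, $x\in h\mathbf Z^2$. The grid functions of [4] can be regarded as elements of $V_h$.

**Theorem 1.** *Assume (N). There is a constant $C$, depending on the data, such that for $\varepsilon,\nu,h\in(0,1)$:*

* *(a) $|\{x\in\Omega:|p(x)|\le\varepsilon\}|\le C\varepsilon^\kappa$;*
* *(b) $\dim\Sigma\le2-2\kappa$;*
* *(c) $u\in H^\tau(\Omega)$ for all $0<\tau<\kappa$;*
* *(d) $\|u_\nu-u\|_{L^1(\Omega)}\le C\nu^\kappa$;*
* *(e) $\inf_{v\in V_h}\|u-v\|_{L^1(\Omega)}\le Ch^{2\kappa}$.*

**Theorem 2.** *Let $\kappa<\kappa'<1/2$ and $K>0$. There is a target with $|z|\ge K$ that satisfies (N), with $\Gamma$ consisting of $\partial\Omega$ and one smooth closed curve, such that for some $c>0$ and all sufficiently small $\varepsilon,\nu,h>0$:*

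* *(a) $|\{x\in\Omega:|p(x)|\le\varepsilon\}|\ge c\varepsilon^{\kappa'}$;*
* *(b) the common boundary of the open sets $\{p>0\}$ and $\{p<0\}$ has dimension larger than $2-2\kappa'$;*
* *(c) $u\notin H^{\kappa'}(\Omega)$ and $u\notin BV(\Omega)$;*
* *(d) $\|u_\nu-u\|_{L^1(\Omega)}\ge c\nu^{\kappa'}$;*
* *(e) $\inf_{v\in V_h}\|u-v\|_{L^1(\Omega)}\ge ch^{2\kappa'}$.*

For comparison, suppose that $z$ is Hölder continuous near a point of $\Omega\setminus\Gamma$. Then $p$ is $C^2$ there and one of $\partial_{11}p$, $\partial_{22}p$ is nonzero. The one-dimensional van der Corput lemma gives the local exponent $1/2$. Since $\kappa\le1/3$, roughness of the target causes a definite loss, even away from its sign changes.

## 3. Self-similar adjoint states

A *pattern* with parameters $(N,\rho)$ consists of $N\ge1$ disjoint closed discs $\bar B_\rho(x_j)\subset B_{1/4}$ and a function $P\in C^\infty(\mathbf R^2)$ such that

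$$
\Delta P>0,\qquad P(x)=|x|^2\ \text{ for }|x|\ge\tfrac14,\qquad P(x)=|x-x_j|^2\ \text{ in }B_\rho(x_j).
$$

Its dimension is $\beta=\log N/\log(1/\rho)$. Let $D$ be the supremum of the dimensions of all patterns. Comparing areas gives $D\le2$.

The images of $\bar B_1$ under $k$-fold compositions of the maps $x\mapsto x_j+\rho x$ are $N^k$ disjoint discs of radius $\rho^k$, which we call the discs of generation $k$. For $N\ge2$ they define a self-similar Cantor set $X\subset B_{1/4}$ with positive and finite $\beta$-dimensional Hausdorff measure [11, Chapter 9].

**Lemma 2.** *For every pattern with $N\ge2$ there is $q\in C^{1,1}(\mathbf R^2)$ such that $q=P$ outside the discs $B_\rho(x_j)$ and*

$$
q(x_j+\rho x)=\rho^2q(x)\quad\text{for }|x|\le1,\qquad 0<\lambda\le\Delta q\le\Lambda\quad\text{a.e.}, \tag{5}
$$

*where $\lambda=\min\Delta P$ and $\Lambda=\max\Delta P$. Moreover, $q$ and $\nabla q$ vanish on $X$.*

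**Proof:** Put $q_0=|x|^2$. Let $q_{k+1}=P$ outside the discs and $q_{k+1}(x_j+\rho x)=\rho^2q_k(x)$ for $|x|\le1$. By induction $q_k=|x|^2$ for $|x|\ge1/4$, so the pieces join smoothly. In fact, for $k\ge1$, $q_k$ is a pattern with parameters $(N^k,\rho^k)$. Every value of its Hessian is a value of the Hessian of $P$, and $|q_{k+1}-q_k|\le C\rho^{2k}$. Hence the limit $q$ belongs to $C^{1,1}$ and satisfies (5). On the discs of generation $k$ we have $|q|\le C\rho^{2k}$ and $|\nabla q|\le C\rho^k$. □

The next lemma is the main step. It turns the zeros of a general subharmonic function into a pattern with a controlled change of scale. Let $\mathcal H^1_\infty(A)$ be the infimum of $\sum_i\operatorname{diam}A_i$ over countable coverings of $A$. For a continuous function $v$ on $B_2$ and $0<r\le1/8$, define

$$
T(v,r)=\Big\{x\in\bar B_1:\ \mathcal H^1_\infty\big(\{v=0\}\cap\bar B_r(x)\big)\ge\frac r4,\quad\max_{\bar B_r(x)}v\ge r^2\Big\}.
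$$

**Lemma 3.** *Let $v$ be continuous and subharmonic in $B_2$ with $0\le v\le M$, where $M\ge1$. Then $T(v,r)$ can be covered by at most $C(M/r)^D$ closed discs of radius $8r$. The constant $C$ is absolute.*

**Proof:** It suffices to bound the number of points $x_1,\dots,x_N\in T(v,r)$ with mutual distances larger than $8r$. All constants in this proof are absolute.

*Step 1. Modification near $x_j$.* We use the coordinate $\xi=(x-x_j)/r$. Let $H$ be harmonic in $|\xi|<4$ with boundary values $v$. Harnack's inequality gives

$$
\tfrac35H(0)\le H\le\tfrac53H(0)\ \text{ on }\bar B_1,\qquad H\ge\tfrac13H(0)\ \text{ on }\bar B_2. \tag{6}
$$

Since $H\ge v$, it follows that $H(0)\ge\frac35r^2$.

The function $U=H-v$ is the Green potential in $B_4$ of a measure $\mu\ge0$. We normalize the Green function so that its singularity is $\log(1/|\xi-\eta|)$. It is then at most $\log(8/|\xi-\eta|)$, and it has a positive lower bound on $\bar B_2\times B_3$.

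Let $m=\min_{\bar B_2}U$ and let $\mu'$ be the restriction of $\mu$ to $B_3$. The lower bound shows that its mass satisfies $\|\mu'\|\le Cm$. The potential of $\mu-\mu'$ is nonnegative and harmonic in $B_3$, so it is at most $Cm$ on $\bar B_1$ by Harnack's inequality.

By the Vitali covering lemma, the set of $\xi$ such that $\mu'(B_s(\xi))>80\|\mu'\|s$ for some $s>0$ has $\mathcal H^1_\infty$-content at most $10/80<1/4$. Thus $v$ has a zero $\xi_*\in\bar B_1$ outside this set, and

$$
\tfrac35H(0)\le H(\xi_*)=U(\xi_*)\le Cm+\int_0^8\mu'(B_s(\xi_*))\frac{ds}s\le Cm.
$$

The minimum principle in the annulus $2\le|\xi|\le4$ now gives $U\ge aH(0)\log(4/|\xi|)$ there, with an absolute constant $a\in(0,1/6]$. Define

$$
V_j=H-aH(0)\log(4/|\xi|).
$$

This function is subharmonic in $B_4$, satisfies $V_j\ge v$ in the annulus, and equals $v$ for $|\xi|=4$. Therefore replacing $v$ by $V_j$ in this disc preserves subharmonicity. By (6),

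$$
V_j\ge r^2/10\quad\text{for }|\xi|=2,\qquad V_j<0\quad\text{for }|\xi|\le\sigma:=4e^{-2/a}. \tag{7}
$$

*Step 2. Extension to the plane.* We return to the coordinate $x$. The discs $\bar B_{4r}(x_j)$ are disjoint and lie in $\bar B_{3/2}$. The function $\Psi=8M\log(4|x|/7)$ is negative on $\bar B_{3/2}$ and larger than $M$ near $\partial B_2$. Let $W=V_j$ in $B_{4r}(x_j)$, $W=\max\{v,\Psi\}$ in the rest of $B_2$, and $W=\Psi$ outside $B_2$. Then $W$ is subharmonic in $\mathbf R^2$ and continuous with values in $[-\infty,\infty)$. With $R=500M$, the definition of $\Psi$ and (7) give

$$
\begin{aligned}
&W<0\ \text{ on }\bar B_{\sigma r}(x_j), &&W>|x-x_j|^2/50\ \text{ on }\partial B_{2r}(x_j),\\
&W>|x|^2/50\ \text{ on }\partial B_2, &&W<|x|^2/50\ \text{ on }\partial B_R.
\end{aligned} \tag{8}
$$

These strict inequalities persist if we mollify $W$ at a small scale and add a small positive multiple of $|x|^2$. We may thus assume that $W$ is smooth and $\Delta W>0$.

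*Step 3. The pattern.* Let $\chi$ be smooth and convex with $\chi(t)=|t|$ outside a small interval around zero. The regularized maximum $\widetilde{\max}\{f,g\}=\frac12(f+g+\chi(f-g))$ has positive Laplacian if $f$ and $g$ do, because $|\chi'|\le1$ and $\chi''\ge0$. Define

$$
\widetilde W=\begin{cases}
\widetilde{\max}\{W,|x-x_j|^2/50\}&\text{in }B_{2r}(x_j),\\
\widetilde{\max}\{W,|x|^2/50\}&\text{in }B_R\setminus B_2,\\
|x|^2/50&\text{outside }B_R,\\
W&\text{elsewhere.}
\end{cases}
$$

If the interval is small enough, (8) shows that $\widetilde W$ is smooth and equals $|x-x_j|^2/50$ in $B_{\sigma r}(x_j)$. Hence $P(x)=50(4R)^{-2}\widetilde W(4Rx)$ is a pattern with $N$ discs of radius $\rho=\sigma r/(2000M)$. By the definition of $D$, $N\le\rho^{-D}\le C(M/r)^D$. □

## 4. The critical dimension

We now identify $D$. One inequality follows by applying Lemma 3 to Green functions. For the other we pass from a pattern to a polynomial Julia set. A reduction to Julia sets was proposed by Binder and Jones for the harmonic measure of arbitrary domains; see [3] for the polynomial case and [2] for recent work on the general one. Here the bounds (5) permit a short direct argument.

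**Lemma 4.** *$D=F(2)$ and $D\ge4/3$. In particular, $D=2-2\kappa\in(1,2)$.*

**Proof:** *Step 1. Lower bounds.* Let $G$ be simply connected with more than one boundary point. Its Green function $g$, extended by zero, is continuous and subharmonic away from the pole. Let $Y$ be the set of finite points $x\in\partial G$ such that, for every $\eta>0$,

$$
\max_{\bar B_r(x)}g\ge r^{2+\eta}\quad\text{for arbitrarily small }r.
$$

Since $\eta$ is arbitrary, this property is invariant under similarities, and the radii may be taken of the form $2^{-k}$.

We claim that $\dim Y\le D$. After localization and scaling, it suffices to consider $Y\cap B_1$ when $\bar B_2$ contains neither the pole nor all of $\partial G$. As $\partial G$ is connected, $\mathcal H^1_\infty(\partial G\cap\bar B_r(x))\ge r$ for $x\in\partial G\cap B_1$ and $r\le1/8$. Every point of $Y\cap B_1$ therefore lies in $T(r^{-\eta}g,r)$ for infinitely many $r=2^{-k}$. By Lemma 3, this set is covered by $Cr^{-(1+\eta)D}$ discs of radius $8r$. Summing over large $k$ gives $\dim(Y\cap B_1)\le(1+\eta)D$, and the claim follows.

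Away from the pole we have $\Delta g=2\pi\omega$. For $x\in\partial G$ and small $r$, Jensen's formula gives

$$
\max_{\bar B_r(x)}g\ge\int_0^r\omega(B_s(x))\frac{ds}s\ge\omega(B_{r/2}(x))\log2.
$$

Thus $Y$ contains the set that defines $f_G(2)$, and $F(2)\le D$.

Next take $\phi$ and $\zeta$ as in (F4), with $G=\phi(B_1)$ and pole $\phi(0)$. At $\phi((1-\varepsilon)\zeta)$ the Green function is at least $\varepsilon$. Integration of $|\phi'|$ along the radius shows that this point is within $\varepsilon^{1/2+o(1)}$ of $\phi(\zeta)$. Hence $\phi(\zeta)\in Y$, and $D\ge4/3$.

*Step 2. Discretization of a pattern.* Fix a pattern with $N\ge2$ and dimension $\beta$, and let $q$ and $X$ be as in Lemma 2. Constants may now depend on the pattern. The measure $d\mu=(4\pi)^{-1}\Delta q\,dx$ on $B_1$ has mass one, and

$$
\int\log|\zeta-\xi|\,d\mu(\xi)=\tfrac12(q(\zeta)-1)\qquad\text{for }|\zeta|\le1. \tag{9}
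$$

Indeed, the right-hand side extended by $\log|\zeta|$ is $C^1$ and has Laplacian $2\pi\mu$.

Let $s$ be a large integer and $n=s^2$. Transport $\mu$ to $[-1,1]^2$ by a bi-Lipschitz map that is the identity on $B_{1/2}$. Cut the square into $s$ vertical strips of equal mass and each strip horizontally into $s$ rectangles of equal mass. By (5), all side lengths are comparable to $1/s$. Transporting back gives a partition of $B_1$ into sets $R_1,\dots,R_n$ of mass $1/n$ and diameter at most $C/s$. Let $\xi_i$ be the $\mu$-barycenter of $R_i$.

At least $cs^\beta$ of the sets $R_j$ meet $X$. Such a set and its neighbors are rectangles, and (5) keeps their barycenters at distance at least $c/s$ from their sides. Thus, for some $c_0>0$, we have $|\xi_i-\xi_j|\ge2c_0/s$ for all $i\ne j$. For these $j$ we claim that

$$
H_j(\zeta):=\sum_{i\ne j}\log|\zeta-\xi_i|=-\frac n2+O(\log s)\qquad\text{in }B_{c_0/s}(\xi_j). \tag{10}
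$$

To see this, compare $\log|\zeta-\xi_i|$ with $n\int_{R_i}\log|\zeta-\xi|\,d\mu(\xi)$. If $s|\zeta-\xi_i|$ exceeds a large constant, the difference is at most $C(s|\zeta-\xi_i|)^{-2}$, since the linear Taylor term integrates to zero. A disc of radius $r\ge1/s$ contains at most $C(sr)^2$ barycenters, so these differences sum to $O(\log s)$. The remaining logarithms and integrals, including the integral over $R_j$, are bounded in number and each is $O(\log s)$. Finally, $|q(\zeta)|\le C/n$ by Lemma 2. Now (10) follows from (9).

Since $H_j$ is harmonic, (10) and the interior gradient estimate give $|H_j-H_j(\xi_j)|\le1$ on $\bar B_t(\xi_j)$, where $t=c/(s\log s)$. By (10) there are also a number $b$ and a set $J$ of at least $cs^\beta/\log s$ of these indices such that $b\le H_j(\xi_j)\le b+1$ for $j\in J$.

*Step 3. The Julia set.* Define

$$
\Pi(\zeta)=\frac{4e^{1-b}}t\prod_{i=1}^n(\zeta-\xi_i).
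$$

For $j\in J$, this polynomial has exactly one zero in $B_t(\xi_j)$, satisfies $|\Pi|\ge4$ on the boundary of that disc, and has $|\Pi'(\xi_j)|$ comparable to $1/t$. By Rouché's theorem it has a univalent inverse branch $\psi_j:B_4\to B_t(\xi_j)$. By the Koebe distortion theorem,

$$
ct|\zeta-\zeta'|\le|\psi_j(\zeta)-\psi_j(\zeta')|\le Ct|\zeta-\zeta'|\qquad\text{on }\bar B_1.
$$

For large $s$ we have $Ct\le1/s$, and the sets $\psi_j(\bar B_1)$ are disjoint subsets of $B_1$. The attractor $X_s$ of these maps satisfies [11, Chapter 9]

$$
\dim X_s\ge\frac{\log\#J}{\log(1/(ct))}\ge\beta-o(1)\qquad\text{as }s\to\infty.
$$

Repelling periodic points of $\Pi$ are dense in $X_s$, so $X_s$ lies in the Julia set.

Let $G$ be the basin of infinity and $\omega$ its harmonic measure at infinity. By Brolin's theorem [5], the support of $\omega$ is the Julia set, and $\omega(\psi(B_1))=n^{-l}\omega(B_1)$ for every composition $\psi$ of $l$ of the branches. Hence $\omega(B_1)>0$, and

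$$
\omega(B_{3s^{-l}}(x))\ge s^{-2l}\omega(B_1)\qquad\text{for }x\in X_s,\ l\ge1.
$$

By (F2), $\dim X_s\le f_G(2)\le F(2)$. Letting $s\to\infty$ gives $\beta\le F(2)$, and thus $D\le F(2)$. The inequality $D<2$ follows from (F1) and (F3). □

## 5. Bang-bang estimates

If $q$ is continuous and $\Delta q\ge1$ in the sense of distributions near $\bar B_s(x)$, then $q-|\cdot-x|^2/4$ is subharmonic, so that

$$
\max_{\bar B_s(x)}q\ge q(x)+s^2/4. \tag{11}
$$

We first prove a local estimate, which needs no upper bound for the Laplacian.

**Lemma 5.** *Let $q$ be continuous in $B_2$ with $\Delta q\ge1$ and $q\le M$, where $M\ge1$. For $0<s<1$, with an absolute constant $C$,*

$$
\Big|\Big\{x\in B_1:\ q(x)\le0<\max_{\bar B_s(x)}q\Big\}\Big|\le CM^2s^{2\kappa}.
$$

**Proof:** We may assume $s\le1/32$. Almost every $x$ in the set under consideration is a density point of $Z=\{q\le0\}$. For such $x$, let $k\ge0$ be the least integer for which $Z$ fills at least half of $B_{2^{-k}s}(x)$. Put $r=r_k=2^{2-k}s$.

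The disc $\bar B_{r/2}(x)$ contains a point where $q>0$. This holds by the choice of $x$ if $k=0$, and by minimality if $k>0$. Hence $\max_{\bar B_r(x)}q\ge r^2/16$ by (11).

The set $Z\cap B_{r/4}(x)$ has area at least $\pi r^2/32$. Any subset $A$ of $B_{r/4}(x)$ has outer area at most $\frac\pi4(\operatorname{diam}A)^2\le\frac{\pi r}8\operatorname{diam}A$. Therefore $\mathcal H^1_\infty(Z\cap B_{r/4}(x))\ge r/4$.

We have shown that $x\in T(16\max\{q,0\},r_k)$. By Lemmas 3 and 4, the area to be estimated is at most $C\sum_k(M/r_k)^Dr_k^2\le CM^2s^{2-D}$. □

Applied to $q-\varepsilon$ with $s=3\sqrt\varepsilon$, Lemma 5 and (11) give $|B_1\cap\{|q|\le\varepsilon\}|\le CM^2\varepsilon^\kappa$. Multiples of the functions in Lemma 2 show that $\kappa$ is the largest possible exponent in this estimate as well.

Now assume (N) and put $d(x)=\operatorname{dist}(x,\Gamma)$. Rectifiability gives $|\{d<s\}|\le Cs$ for bounded $s$. On each component of $\Omega\setminus\Gamma$, choose the sign in $q=\pm p/\delta$ so that $\Delta q\ge1$. Odd reflection extends $p$ to a periodic function with bounded Laplacian. The usual estimate for the Newtonian potential then gives

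$$
|\nabla p(x)-\nabla p(x')|\le C|x-x'|\log\frac4{|x-x'|}\qquad\text{for }x,x'\in\Omega. \tag{12}
$$

**Lemma 6.** *Assume (N). Uniformly in $t\in\mathbf R$ and $s>0$, the set*

$$
E(t,s)=\Big\{x\in\Omega:\ d(x)\ge8s,\quad q(x)\le t<\max_{\bar B_s(x)}q\Big\}
$$

*has area at most $Cs^{2\kappa}$.*

**Proof:** Consider a layer $\{x\in\Omega:4\ell\le d(x)<8\ell\}$, with $\ell$ a power of two, that meets $E=E(t,s)$. Then $s<\ell\le1/8$. Cover the layer by at most $C/\ell$ discs $B_\ell(x_0)$ centered in it. By (12),

$$
|\nabla q-\nabla q(x_0)|\le L\ell\quad\text{in }B_{2\ell}(x_0),\qquad L=C\log(1/\ell)\ge1.
$$

Let $b=|\nabla q(x_0)|$ and suppose first that $b\ge2L\ell$. Then $t-\frac32bs\le q\le t$ on $E\cap B_\ell(x_0)$, while the derivative of $q$ in the direction of $\nabla q(x_0)$ is at least $b/2$ in the disc. By Fubini's theorem,

$$
|E\cap B_\ell(x_0)|\le6\ell s\le6\ell^Ds^{2-D}.
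$$

Suppose next that $b<2L\ell$ and that $E$ meets $B_\ell(x_0)$. Then $q-t\le9L\ell^2$ in $B_{2\ell}(x_0)$. Lemma 5, applied to $\ell^{-2}(q(x_0+\ell\,\cdot)-t)$, gives

$$
|E\cap B_\ell(x_0)|\le CL^2\ell^Ds^{2-D}.
$$

Summation yields $|E|\le Cs^{2-D}\sum_\ell\ell^{D-1}\log^2(1/\ell)$. The series converges because $D>1$. □

**Proof of Theorem 1:** (a) Put $t=\varepsilon/\delta$ and $s=3\sqrt t$. By (11), every point with $|q|\le t$ and $d\ge8s$ belongs to $E(t,s)$. The remaining points occupy an area of at most $Cs$. Since $2\kappa<1$, Lemma 6 gives the claim.

(b) The part of $\Sigma$ where $\nabla p\ne0$ is a countable union of $C^1$ arcs. By (12), for small $r$ the $r$-neighborhood in $\Omega$ of the other part lies in $\{|p|\le Cr^2\log(1/r)\}$. By (a), that part has upper box dimension at most $2-2\kappa$.

(c), (e) Extend $u$ by zero. If $x\in\Omega$, $d(x)\ge9|\xi|$, and $p(x)p(x+\xi)<0$, then $x$ or $x+\xi$ belongs to $E(0,|\xi|)$. By Lemmas 1 and 6,

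$$
|\{x:u(x+\xi)\ne u(x)\}|\le C|\xi|^{2\kappa}. \tag{13}
$$

Inserting (13) in the Slobodeckij seminorm gives (c). If $v\in V_h$ consists of the cell averages of $u$, then

$$
\|u-v\|_{L^1}\le h^{-2}\int_{|\xi|\le2h}\|u(\cdot+\xi)-u\|_{L^1}\,d\xi\le Ch^{2\kappa}.
$$

(d) The implication from (a) to (d) is known [8, 18], and we include the short argument. By (2), $(p-p_\nu,u-u_\nu)=-\|y-y_\nu\|_{L^2}^2\le0$. Hence

$$
\int_\Omega|p|\,|u-u_\nu|=(p,u-u_\nu)\le(p_\nu,u-u_\nu)\le\nu(u_\nu,u-u_\nu)\le\nu u_m\|u-u_\nu\|_{L^1}.
$$

Thus the set $\{|p|>2\nu u_m\}$ carries at most half of $\|u-u_\nu\|_{L^1}$. Consequently $\|u-u_\nu\|_{L^1}\le4u_m|\{|p|\le2\nu u_m\}|\le C\nu^\kappa$. □

## 6. Examples with fractal switching

It remains to place a self-similar function inside an adjoint state. We need both signs to occur at every scale, so that the control switches on the Cantor set.

**Proof of Theorem 2:** *Step 1. A pattern with negative values.* By Lemma 4 there is a pattern of dimension larger than $2-2\kappa'$. Replace it by its iterate $q_k$ from the proof of Lemma 2. In one of the $N^k$ discs, subtract a small smooth bump that is positive at the center, and remove this disc from the list. The result is a pattern with parameters $(N^k-1,\rho^k)$, whose dimension still exceeds $2-2\kappa'$ if $k$ is large.

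Denote its parameters again by $(N,\rho)$ and its dimension by $\beta$, and put $\theta=1-\beta/2<\kappa'$. The associated function $q$ of Lemma 2 is negative on an open disc $B^-\subset B_{1/4}$ and equals $|x|^2$ for $|x|\ge1/4$.

*Step 2. The target.* Let $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\varphi=1$, let $x_0$ be the center of $\Omega$, and set $f=A|x-x_0|^2-\varphi$. Choose $A$ so large that $f>1$ outside $B_{1/4}(x_0)$ and $f$ is uniformly convex in this disc. Since $f(x_0)<0$, for small $\tau>0$ the set $\gamma=\{f=-\tau\}$ is a smooth closed convex curve around $x_0$. Moreover, $|\nabla f|$ has a positive lower bound on $\{|f|\le\tau\}$ that is independent of small $\tau$. Define

$$
p_*=\varphi+\Theta(f),\qquad
\Theta(t)=\begin{cases}t,&t\le-\tau,\\-(t-\tau)^2/(4\tau),&|t|\le\tau,\\0,&t\ge\tau.\end{cases}
$$

Then $\Theta\in C^{1,1}$, and $p_*\in H^2(\Omega)\cap H^1_0(\Omega)$ has bounded Laplacian. Inside $\gamma$ we have $p_*=A|x-x_0|^2$. Where $f>\tau$ we have $\Delta p_*=-1$. Where $|f|<\tau$,

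$$
\Delta p_*=-1+(4A+1)\Theta'(f)-\frac{|\nabla f|^2}{2\tau}\le-1,
$$

provided that $\tau$ is small enough.

Fix a closed disc $\bar B_{r_0}(x_0)$ inside $\gamma$ and replace $p_*$ there by $Ar_0^2q((x-x_0)/r_0)$. The two functions agree near the boundary of the disc. Multiply the result by a constant $K_1>0$ and call it $p$. Then $\Delta p\ge K_1A\lambda$ inside $\gamma$ and $\Delta p\le-K_1$ outside. For large $K_1$, the target (3) satisfies (N) with $\Gamma=\partial\Omega\cup\gamma$, and $|z|\ge K$.

*Step 3. The switching structure.* We regard $X$ and the discs of generation $k$ as placed in $B_{r_0}(x_0)$. These discs have radius $r_k=r_0\rho^k$. Let $A_k$ be the union of the copies of $B^-$ in them. By (5),

$$
|A_k|=|B^-|N^kr_k^2=c\,r_k^{2\theta},\qquad|p|\le Cr_k^2\ \text{ on }A_k, \tag{14}
$$

and

$$
p(x)<0<p(x+\xi)\qquad\text{for }x\in A_k,\quad\tfrac12r_k\le|\xi|\le\tfrac34r_k. \tag{15}
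$$

Since the radii form a geometric sequence, (14) gives (a). Every disc of every generation contains both signs of $p$. Hence $X$, which has dimension $\beta$, lies in the common boundary in (b).

By (14) and (15), the squared $H^{\kappa'}$-seminorm of $u$ is at least $cr_k^{2\theta-2\kappa'}$, and its total variation is at least $cr_k^{2\theta-1}$. Both quantities tend to infinity with $k$, which proves (c).

*Step 4. The error bounds.* Put $\xi=(r_k/2,0)$. Suppose that a function $v$ satisfies

$$
\max_{x'\in\{x-\xi,\,x,\,x+\xi\}}|v(x')-u(x')|\ge u_m/2\qquad\text{for a.e. }x\in A_k. \tag{16}
$$

Then $|v-u|\ge u_m/2$ on a set of area at least $|A_k|/3$, so that $\|v-u\|_{L^1}\ge cr_k^{2\theta}$.

To prove (d), note that $\Delta(p_\nu-p)=y_\nu-y$ is bounded in $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, uniformly in $\nu$. By the interior Schauder estimate and Lemma 2, $\nabla p_\nu$ has a Lipschitz constant $L$ on $B_{r_0}(x_0)$ that is independent of $\nu$. Choose the least $k$ with $L|\xi|^2\le\nu u_m$. For small $\nu$ we have $r_k\ge c\sqrt\nu$.

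If the inequality in (16) failed for $v=u_\nu$ at some $x\in A_k$, then (15) and the projection formula would give $p_\nu(x)<-\nu u_m/2$ and $p_\nu(x\pm\xi)>\nu u_m/2$. This leads to the contradiction

$$
2\nu u_m<p_\nu(x+\xi)-2p_\nu(x)+p_\nu(x-\xi)\le L|\xi|^2\le\nu u_m.
$$

Thus $\|u_\nu-u\|_{L^1}\ge c\nu^\theta\ge c\nu^{\kappa'}$.

To prove (e), choose the least $k$ with $r_k<h$. For $x\in A_k$, one of the points $x\pm\xi$ lies in the same grid cell as $x$. By (15), $u$ takes opposite extreme values at these two points. Every $v\in V_h$ therefore satisfies (16), and $\|v-u\|_{L^1}\ge ch^{2\theta}\ge ch^{2\kappa'}$. □

The proof also gives the $L^2$ lower bounds $c\nu^{\kappa'/2}$ and $ch^{\kappa'}$. The bounds in $h$ concern best approximation. They therefore apply to the piecewise constant extension of the finite difference control of [4], whatever solver is used and however $\nu$ is coupled to $h$.

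## 7. Conclusions

For the model problem on the unit square and targets satisfying (N), we determined how far the non-attainability criterion of [4] can be strengthened. The switching set has dimension at most $F(2)$, and the adjoint state satisfies the measure condition with exponent $\kappa=1-F(2)/2$. Self-similar examples show that these exponents, and the resulting orders of regularization and of piecewise constant approximation, are optimal for the class. In particular, no $L^1$ rate of order higher than $\nu^{1/3}$ or $h^{2/3}$ holds for all such targets.

The numerical value of $\kappa\in[1/25,1/3]$ is a question about conformal maps that we have not settled. Kraetzer's formula $\mathcal B(t)=t^2/4$ would give $\kappa=1/4$, but it has recently been reported to fail at $t=-1$ [16], and we make no use of it. We have not shown that a single bounded target attains the dimension $F(2)$, nor that the five-point scheme achieves the best approximation order $h^{2\kappa}$.

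## References

1. D. Beliaev and S. Smirnov, "Random conformal snowflakes," Ann. of Math., vol. 172, pp. 597–615, 2010.
2. "Universal bounds for harmonic measure in planar domains," preprint, arXiv:2612.29067, 2026.
3. I. Binder, N. Makarov, and S. Smirnov, "Harmonic measure and polynomial Julia sets," Duke Math. J., vol. 117, pp. 343–365, 2003.
4. A. Borzì and K. Kunisch, "A multigrid scheme for elliptic constrained optimal control problems," Comput. Optim. Appl., vol. 31, pp. 309–333, 2005.
5. H. Brolin, "Invariant sets under iteration of rational functions," Ark. Mat., vol. 6, pp. 103–144, 1965.
6. A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," J. Amer. Math. Soc., vol. 12, pp. 981–1015, 1999.
7. L. Carleson and P.W. Jones, "On coefficient problems for univalent functions and conformal dimension," Duke Math. J., vol. 66, pp. 169–206, 1992.
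8. N. von Daniels, "Tikhonov regularization of control-constrained optimal control problems," Comput. Optim. Appl., vol. 70, pp. 295–320, 2018.
9. K. Deckelnick and M. Hinze, "A note on the approximation of elliptic control problems with bang-bang controls," Comput. Optim. Appl., vol. 51, pp. 931–939, 2012.
10. S. Dinew and Ż. Dinew, "The minimum sets and free boundaries of strictly plurisubharmonic functions," Calc. Var. Partial Differential Equations, vol. 55, 2016; arXiv:1604.02826.
11. K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, 2nd ed., Wiley: Chichester, 2003.
12. D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer: Berlin, 1983.
13. E. Gwynne, J. Miller, and X. Sun, "Almost sure multifractal spectrum of Schramm–Loewner evolution," Duke Math. J., vol. 167, pp. 1099–1237, 2018.
14. H. Hedenmalm and S. Shimorin, "Weighted Bergman spaces and the integral means spectrum of conformal mappings," Duke Math. J., vol. 127, pp. 341–393, 2005.
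15. N.G. Makarov, "Fine structure of harmonic measure," St. Petersburg Math. J., vol. 10, pp. 217–268, 1999.
16. OpenAI, "A strict inverse-first-power bound for univalent functions," preprint, github.com/openai/math, 2026.
17. S. Steinerberger, "On sublevel set estimates and the Laplacian," arXiv:1905.13176, 2019.
18. G. Wachsmuth and D. Wachsmuth, "Convergence and regularization results for optimal control problems with sparsity functional," ESAIM Control Optim. Calc. Var., vol. 17, pp. 858–886, 2011.
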